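# A Law of One Price for Network Auctions without a Ledger or a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Resale Auction of Liu, Zhang and Zhao sells an item through a social network without a trusted center, but it records prices on a public ledger. We study what is possible with no global resource. Agents interact only with their neighbors, have no shared setup or clock, make bounded transfers, and hand the item over irreversibly. Valuations lie in $[1,H]$, and incentive constraints are imposed on the buyers.

We prove that every ex-post incentive compatible protocol obeys a *law of one price*. At all but boundedly many depths of a chain of minimum-value relays, the buyer at its end faces, up to any fixed error, one posted price that does not depend on the rest of the network or its valuations. It follows that the optimal welfare approximation ratio on unknown networks is exactly $\sqrt H$. For publicly known networks of depth $d\ge3$ and cash-on-delivery mechanisms that may burn money, we determine the logarithm of the optimal ratio up to constants. It gives a ratio of $(\log H)^{\Theta(d)}$ for fixed $d$. Finally, a common clock and a known bound on the number of agents reduce the ratio to $O(\log H)$ on every network, still without a ledger.

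## 1 Introduction

In a diffusion auction, a seller reaches distant buyers through the invitations of nearer ones. Most such auctions are run by a center that sees all bids and connections [2, 3, 4]. Liu, Zhang and Zhao [1] asked whether the participants can run the sale themselves, and proposed the Sequential Resale Auction (SRA). Each holder of the item resells it to her neighbors, with her own purchase price as the reserve. A holder would like to overstate that price, so the SRA writes it on a ledger that everyone can read.

The ledger is itself a trusted global resource. It is therefore natural to ask whether a better protocol could do without it. Such a protocol might use many rounds, joint coin flips, rationing, entry fees or fines. We allow all of these, and even place a trusted mediator on every edge. We call the resulting protocols *local mechanisms*. They have no shared setup or common clock, their transfers are bounded, and the item can be neither lent nor shown without being handed over.

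Our contributions are as follows, for one item and valuations in $[1,H]$. As in [1], ex-post incentive compatibility (IC) is required for the buyers, and the seller follows the protocol.

- **A law of one price (Theorem 4).** In every ex-post IC local mechanism, a long chain of minimum-value relays transmits essentially one price. Competition elsewhere can change the chance that the buyer at its end is served, but not her price. Hence the outcomes of the SRA and of the centralized mechanisms in [2, 3] have no local implementation.
- **The exact cost of decentralization (Theorem 5).** On unknown networks, the best welfare ratio is exactly $\sqrt H$. So is the best approximation of the SRA's revenue on trees. One deterministic mechanism attains both.
- **The dependence on depth (Theorem 6, Proposition 1).** For cash-on-delivery mechanisms with money burning on public networks of depth $d\ge3$, we find the logarithm of the best welfare ratio up to constants. If the network is unknown and the mechanism is anonymous, depth $\lceil\log_2H\rceil$ already forces a ratio of $\Omega(H^{1/3})$.
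- **A clock in place of the ledger (Theorem 3).** Suppose agents can read the time since the sale began and know a bound on their number. Then one mechanism has welfare ratio $O(\log H)$ on every network. Another recovers the SRA's revenue on trees within a factor $1+\varepsilon$.

## 2 Related Work

**Diffusion auctions.** Li et al. [2] introduced the Information Diffusion Mechanism (IDM). Chen et al. [4] studied false identities, and Zhang et al. [3] recently obtained welfare guarantees with the randomized mechanism PDM. These mechanisms need a center. The closest work to ours is [1]. Our impossibility results do not contradict it, because it assumes a ledger.

**Distributed and credible mechanisms.** Monderer and Tennenholtz [5] and Renou and Tomala [7] implement mechanisms over networks under two-connectivity conditions. Our lower bounds describe what remains possible when those conditions fail. Our solution concept follows Shneidman and Parkes [6]. Credible auctions [8, 9] restrain a cheating auctioneer, whereas here every relay may cheat in both directions.

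**Intermediation.** Hagerty and Rogerson [10] showed that robust bilateral trading mechanisms are essentially posted prices, possibly random. In our long chains even randomizing the price is impossible. Manea [11] studies resale under a given bargaining protocol, while we bound all protocols in our model.

**Borrowed techniques.** Biasing the continuation of a transcript is a standard attack on coin flipping [12]. Lemma 3 is a bounded-density variant, and Lemma 5 adapts the classical form of Kitaev's product bound. The doubling argument in Proposition 1 follows Babaioff et al. [13]. Our mechanisms use Myerson's payments [14], money burning as in transaction fee design [15], and the folklore random power-of-two price. Using delivery time as evidence is similar in spirit to Wolitzky's use of tokens [16].

## 3 The Model

An *instance* is a finite connected graph containing a seller $S$, who has one item of no value to her. The other nodes are buyers, with names from an infinite set and valuations $v_i\in[1,H]$, where $H>1$ is public. Buyers are risk neutral, have quasi-linear utilities and do not discount.

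**Definition 1.** A *local mechanism* specifies an intended program for every agent and a *contract* for every edge. They run in synchronous rounds as follows.

1. An agent's program depends only on her name, her valuation and her neighbors' names.
2. A contract is a trusted program that depends only on the names of its two endpoints and communicates only with them. It may settle once, by announcing and collecting two charges in $[-B,B]$ whose sum is nonnegative. The constant $B$ may depend on the mechanism. An endpoint who never writes to a contract pays nothing to it.
3. The holder may hand the item to a neighbor, and the contract of that edge sees this. The item never returns to a former holder, and possession cannot be proved in any other way.
4. All programs use independent coins. Every program but the seller's sleeps until it first receives something, and measures time from that moment.

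To avoid measure theory, we assume that each move is drawn from a discrete distribution. We also assume that on each instance the intended execution ends within a bounded number of rounds.

**Definition 2.** A mechanism is *ex-post IC* if, on every instance, no buyer can raise her expected utility by changing her strategy while the others follow their programs. A deviation may depend on the instance, but not on coins the buyer has not seen. A buyer cannot act before she is woken.

Since a buyer may stay silent, ex-post IC implies nonnegative expected utilities. Our constructions all belong to the following cash-on-delivery class.

**Definition 3.** In a *resale mechanism*, money moves only in sales. In a sale, the holder offers terms $0\le r\le b$, a neighbor accepts, and the item is handed over. The neighbor pays $b$, the holder receives $r$, and the difference is burnt. Intended programs transfer the item only by sales and honor accepted offers. Every buyer has nonnegative utility in every intended execution.

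**Definition 4.** The *welfare ratio* is the supremum over instances of $\max_iv_i$ divided by the expected valuation of the final holder. On a tree, a *branch* is a component of the graph without $S$. The SRA earns the second largest of the branches' maximum valuations (zero if there is one branch). The *revenue ratio* is the least $\rho$ such that the seller's expected revenue is at least $1/\rho$ of this amount on every tree.

We use two relaxations where stated. On a *public network*, programs may depend on the graph, and only valuations are private. With a *common clock*, every awake agent can read the number of rounds since the seller started. The *depth* of a buyer is her distance from $S$, and the depth of a network is the largest such distance.

## 4 The Mechanisms

### 4.1 Fixed-Price Resale

A *search at price $t$* is a depth-first search by a token that carries a list of names. The buyers must know $t$ independently of the token.

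A buyer who has seen a token before answers no. Otherwise she adds the sender's name and her own to the list, and answers yes if $v_i\ge t$. If $v_i<t$, she passes the token to her unlisted neighbors one at a time. She answers yes as soon as one of them does, and no if none does. After a successful search, the item travels along the path of yes answers, with $b=r=t$ in every sale. A buyer accepts only these terms, and only from the agent to whom she said yes.

> **Fixed-Price Resale (FPR)**
>
> 1. The seller picks a neighbor $a$ and searches at price $\sqrt H$, with $a$ already on the list.
> 2. If this fails, she sells the item to $a$ at price $1$.
> 3. Buyer $a$ keeps it if $v_a\ge\sqrt H$. Otherwise she searches at price $\sqrt H$, with $S$ on the list, and keeps the item if that search fails.

### 4.2 Rationed Resale

Several prices can coexist if cheap orders are rarely filled and each relay earns a margin. On a public network, fix a breadth-first tree, order the children of each node, and ignore all other edges. Choose a real $K>1$ and an integer $m\ge1$. For *levels* $j=0,\dots,m-1$ and depths $h\ge0$, put
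$$\alpha_j=K^{j-m+1},\qquad \theta^h_j=\Big(\frac K{K-1}\Big)^{h-1}H^{j/m}.$$
For levels $k\le j$, put
$$\pi^h(j,k)=\theta^h_j-\frac1{\alpha_j}\sum_{s=k}^{j-1}\alpha_s(\theta^h_{s+1}-\theta^h_s).$$
The *own level* $o_i$ of a buyer at depth $h$ is the largest $j$ with $\theta_j^h\le v_i$, or $-1$ if there is none. For the seller set $o_S=-1$ and $k_S=0$.

> **Rationed Resale (RR)**
>
> 1. Invitations travel down the tree.
> 2. Each buyer reports to her parent the maximum $\ell_i$ of $o_i$ and her children's reports. Invalid reports count as $-1$.
> 3. Let $\ell$ be the largest report received by the seller. She cancels the sale with probability $1-\alpha_\ell$.
> 4. A holder $i$ at depth $h$ keeps the item if $o_i=\ell$. Otherwise she selects her first child $c$ who reported $\ell$. She sends $c$ the *cutoff* $k_c$, the least level at least $\max\{k_i,o_i+1\}$ with which $c$ would beat her siblings. She offers $b=\pi^{h+1}(\ell,k_c)$ and $r=\theta^h_\ell$. The child accepts exactly the offers with $r=\theta^h_{\ell_c}$ and $b\le\theta^{h+1}_{\ell_c}$.

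### 4.3 Clock Resale

Assume a common clock and a known bound on the number of agents. Divide time into slots long enough for a search and its sales. Give the slots public, *decreasing* prices. A buyer trades only during the slot in which she first sees a token, and only at that slot's price. A relay can delay the item, but cannot deliver it before she has it.

> **Clock Resale**
>
> *Welfare version.* The prices are the powers of $2$ in $[1,H]$. The seller chooses one slot uniformly and searches in it.
>
> *Revenue version, for trees.* The prices are the powers of $1+\varepsilon$ in $[1,H]$. Before the first slot, buyers invite their children and report subtree maxima upward as in the SRA, rounded down to a price. The seller selects the branch with the highest report, breaking ties in a fixed order. She searches that branch in the slot of the least price with which it would still have been selected. Buyers accept tokens only from their parents.

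## 5 Evaluations

### 5.1 Guarantees of the Mechanisms

**Theorem 1.** *FPR is an ex-post IC resale mechanism. Its welfare and revenue ratios are at most $\sqrt H$.*

*Proof.* No buyer loses in the intended execution. For incentives, there are two cases.

**Case 1: $i\ne a$.** She can buy and sell only at $\sqrt H$, so her utility is at most $(v_i-\sqrt H)^+$. Whether a token ever wakes her does not depend on her strategy. If one does, her program attains this bound.

**Case 2: $i=a$.** She is woken only if the first search fails. Every token descending from hers lists her name, because its first recipient adds it. She therefore cannot answer her own search, and can sell only if another buyer has valuation at least $\sqrt H$. Her intended search finds such a buyer if there is one, since it can reach everyone the first search missed. Her program thus chooses the better of keeping and selling.

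If some valuation is at least $\sqrt H$, so is the winner's. Otherwise the winner's valuation is at least $1$. If the SRA earns at least $\sqrt H$ on a tree, the first search succeeds and FPR earns $\sqrt H$. Otherwise FPR earns at least $1$. ∎

**Theorem 2.** *On a public network of depth at most $d$, RR is an ex-post IC resale mechanism with welfare ratio at most $K^{m-1}H^{1/m}\big(\frac K{K-1}\big)^{d-1}$.*

*Proof.* Since $\alpha_s\le\alpha_j/K$ for $s<j$, we have $\theta_j^{h-1}\le\pi^h(j,k)\le\theta^h_j$. So $r\le b$ in every sale, and no buyer loses.

Fix a buyer $i$ at depth $h$. Holding the item is worth at most $e$ to her, where $e$ is the maximum of $v_i$ and of $\theta^h_{\ell_c}$ over her children with $\ell_c\ge0$. Her program realizes $e$. Her intended report is the largest $j$ with $\theta_j^h\le e$, or $-1$ if there is none.

Her cutoff $k$ depends only on agents outside her subtree. A report below $k$ yields nothing, as does every report if no level would win. A report $j\ge k$ yields at most $\max\{0,W(j)\}$, where $W(j)=\alpha_j(e-\pi^h(j,k))$. Now
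$$W(k)=\alpha_k(e-\theta^h_k),\qquad W(j)-W(j-1)=(\alpha_j-\alpha_{j-1})(e-\theta^h_j).$$
Hence her intended report is optimal.

With probability at least $K^{1-m}$, the item reaches a buyer of valuation at least $H^{\ell/m}$. Every valuation is at most $(\frac K{K-1})^{d-1}H^{(\ell+1)/m}$. ∎

**Theorem 3.** *Assume a common clock and a known bound on the number of agents. The welfare version of Clock Resale is ex-post IC on all networks, with welfare ratio at most $2(1+\log_2H)$. The revenue version is ex-post IC on trees, with revenue ratio at most $1+\varepsilon$.*

*Proof.* Fix a buyer $i$. Let $t$ be the drawn price in the welfare version, or the least winning report of her branch in the revenue version. (If no report wins, she gets nothing.) She cannot influence $t$. She can obtain the item only in the slot of $t$ and at price $t$. From then on nobody pays more than $t$, so her utility is at most $(v_i-t)^+$.

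Her utility is zero unless the seller's token reaches her. Given that the search is run, this event does not depend on her strategy. In the revenue version, if $v_i\ge t$, her intended report ensures that her branch is searched. So her program is optimal.

In the welfare version, the price lies in $(\frac12\max_iv_i,\max_iv_i]$ with probability at least $1/(1+\log_2H)$. In the revenue version the search succeeds, at a price no lower than the second highest rounded report. ∎

### 5.2 The Law of One Price

Fix any ex-post IC local mechanism. Our deviations use the fact that a buyer can privately simulate everything beyond a bridge. For example, suppose the endpoint of a bridge nearer to $S$ is a buyer with valuation $w$, and let $r$ be her net receipt on it. She could simulate the far side and keep the item, so
$$\mathbb E[r]\ge w\Pr[\text{the item crosses the bridge}].\tag{1}$$

A *chain* is an infinite sequence of distinct agents $a_0,a_1,\dots$, where only $a_0$ may be the seller. For $i\ge1$ we write $i$ for $a_i$. An *environment* $\mathcal E$ is any instance that contains $a_0$ and no other agent of the chain. The instance $\mathcal E[n,v]$ attaches the path $a_0,1,\dots,n$. The *relays* $1,\dots,n-1$ have valuation $1$, and buyer $n$ has valuation $v$. Let $u_{\mathcal E}(n,v)$ be her expected utility and $x_{\mathcal E}(n,v)$ her winning probability.

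**Theorem 4 (Law of one price).** *For every ex-post IC local mechanism and every chain, there is a price $p\in[1,H]$ with the following property. For each $\varepsilon>0$ there is an $N$ such that, in every environment $\mathcal E$ and for all but $N$ values of $n$, some $q\in[0,1]$ satisfies*
$$\big|u_{\mathcal E}(n,v)-q\,(v-p)^+\big|\le\varepsilon\qquad\text{for all }v\in[1,H].$$
*Moreover, $\sup_{\mathcal E}x_{\mathcal E}(n,v)\to0$ as $n\to\infty$, for every $v<p$.*

Only $q$ depends on the environment. The proof shows that most relays cannot earn much more than $p$ by reselling, since otherwise they would buy first and sell later. The main difficulty is that a protocol can discourage this by cancelling sales at random. Lemma 3 shows that a buyer could then profit by simulating relays and biasing their coins.

On the edge entering $i$, let $z_i$ indicate that the item crosses. Let $b_i$ be the net payment of $i$, and let $r_i\le b_i$ be the net receipt of her predecessor. Put $C=H+B$. The expected utilities of $1,\dots,n$ are nonnegative and sum to at most $C$.

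**Lemma 1.** *The function $u_{\mathcal E}(n,\cdot)$ is convex, nondecreasing and $1$-Lipschitz, with subgradient $x_{\mathcal E}(n,v)$ at $v$. For $1\le i<n$, let $J_s=sz_{i+1}+(z_i-z_{i+1})-b_i$. In the intended execution on $\mathcal E[n,v]$,*
$$u_{\mathcal E}(n,v)\le\mathbb E[vz_{i+1}-r_{i+1}]\le\mathbb E[J_v]\le u_{\mathcal E}(i,v).\tag{2}$$
*Also $u_{\mathcal E}(n,1)\le C/n$.*

*Proof.* By IC, $u_{\mathcal E}(i,v)$ is the maximum of $\mathbb E[vz_i-b_i]$ over all strategies of $i$ towards her predecessor. This gives the first sentence.

The first inequality in (2) holds because $vz_{i+1}-r_{i+1}$ bounds the total utility of $i+1,\dots,n$. The second says that relay $i$ has nonnegative expected utility. The third holds because $J_v\le vz_i-b_i$ and a buyer at position $i$ can simulate the rest of the path.

In $\mathcal E[n,1]$, each $i\le n$ can act as the end of the path and earn $u_{\mathcal E}(i,1)\ge u_{\mathcal E}(n,1)$. This gives the last claim. ∎

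By Lemma 1, $\sup_{\mathcal E}u_{\mathcal E}(n,v)$ decreases in $n$ to a continuous nondecreasing function $\bar u(v)$ with $\bar u(1)=0$. Define
$$p=\max\{v\in[1,H]:\bar u(v)=0\}.$$
Let $M_1(i,n,v)$ be the supremum of $\mathbb E[r_{i+1}]$ over strategies of $i$ towards the buyers $i+1,\dots,n$ of $\mathcal E[n,v]$, when she holds the item. Let $M_0(i,n,v)$ be the same supremum when she does not. Neither depends on $\mathcal E$. Since there is no common clock, neither depends on when she starts.

**Lemma 2.** *For each $\varepsilon>0$ there is an $N'$ such that, for all $n$ and $v$, all but $N'$ relays $i$ satisfy $M_1(i,n,v)\le p+\varepsilon$ and $M_0(i,n,v)\le\varepsilon$, provided $p<H$.*

*Proof.* Let $t=\min\{H,p+\varepsilon\}$ and $\gamma=\bar u(t)/2>0$. Choose $\mathcal E$ with $u_{\mathcal E}(n,t)\ge\gamma$. By (2), $u_{\mathcal E}(i,t)\ge\gamma$ for all $i<n$. Consider relay $i$ in $\mathcal E[n,v]$.

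Suppose $M_1>t$. She can act upstream as the end of the path with valuation $t$, and wake her successor only after obtaining the item. This earns at least $u_{\mathcal E}(i,t)\ge\gamma$.

Suppose $M_0>\varepsilon$. She is woken with probability at least $\gamma/C$, since $u_{\mathcal E}(i,t)\ge\gamma$. By ignoring her predecessor and dealing with her successor, she earns at least $\gamma\varepsilon/C$.

By IC, her intended utility is at least as large in each case. These utilities sum to at most $C$, so $N'=C/\min\{\gamma,\gamma\varepsilon/C\}$ suffices. ∎

**Tilts.** Fix an instance, a buyer $i$ and a bridge at $i$. The *transcript* lists the moves between $i$ and the contract of that bridge in the intended execution. Silence is included, and $i$'s move is listed first in each round. Write $h_t$ for its prefixes. The two sides of the bridge are conditionally independent given any prefix. So the law of one side's next move, given the prefix, does not depend on the other side's strategy.

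A *tilt* is the final value $f$ of a nonnegative martingale $f_t=f_t(h_t)$ with $f_0=1$. Multiplying the probability of each move by $f_t/f_{t-1}$ produces the law $f\cdot\Pr$. There are two kinds that $i$ can use.

- An *inner* tilt changes only at $i$'s moves. She can play it against the real contract, provided she has the item when it calls for a handover.
- An *outer* tilt changes only at the contract's moves. She can simulate the contract under this tilt while running her intended program on her other edges. Everything on her side of the bridge then has law $f\cdot\Pr$.

If $f\le2$ is an outer tilt, then so is $2-f$.

**Lemma 3.** *For every transcript event $A$ with $\Pr(A)>0$, there are an inner tilt $Y$ and an outer tilt $f\le2$ such that*
$$\mathbb E[f\mathbf 1_A]\le(1-\delta^2)\Pr(A),$$
*where $\delta$ is the total variation distance between $Y\cdot\Pr$ and $\Pr(\cdot\mid A)$.*

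*Proof.* Let $\xi_t=\Pr(A\mid h_t)/\Pr(A\mid h_{t-1})$, with $0/0=1$. Let $Y$ be the product of the $\xi_t$ over $i$'s moves. Let $Z$ be their product over the contract's moves, with partial products $Z_t$. Then $Y$ is an inner tilt, $Z$ is an outer tilt, and $YZ=\mathbf 1_A/\Pr(A)$. Under $Q=Y\cdot\Pr$ we have $\mathbb E_QZ=1$ and $\mathbb E_Q|Z-1|=2\delta$.

Put $\phi(z)=2/(1+z)$ and
$$f=\prod_{\text{contract moves }t}\frac{\phi(Z_t)}{\mathbb E[\phi(Z_t)\mid h_{t-1}]}.$$
This is an outer tilt. By convexity, each denominator is at least $\phi(Z_{t-1})$. As $\phi(1)=1$, telescoping gives $f\le\phi(Z)\le2$. Hence
$$\frac{\mathbb E[f\mathbf 1_A]}{\Pr(A)}\le\mathbb E_Q\frac{2Z}{1+Z}=1-\frac12\,\mathbb E_Q\frac{(1-Z)^2}{1+Z}\le1-\frac12\cdot\frac{(2\delta)^2}{2},$$
where the last step is Cauchy–Schwarz. ∎

*Proof of Theorem 4.* The subgradient inequality gives $(p-v)\,x_{\mathcal E}(n,v)\le u_{\mathcal E}(n,p)$. This tends to $0$ uniformly in $\mathcal E$, which proves the last claim. If $p=H$, the first claim is immediate too. Assume $p<H$, and suppose the first claim fails for some $\varepsilon$.

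**Step 1: a long stretch where utility barely changes.** For each $k$, some environment $\mathcal E_k$ has at least $k(k+1)$ depths that violate the bound. Taking every $k$-th one gives $k+1$ such depths, all at least $k$ and at least $k$ apart. The integral $\int_1^Hu_{\mathcal E_k}(n,v)\,dv$ is nonincreasing in $n$ and lies in $[0,CH]$. So it differs by at most $CH/k$ at two of these depths, $m_k<n_k$.

By Arzelà–Ascoli, along a subsequence both $u_{\mathcal E_k}(m_k,\cdot)$ and $u_{\mathcal E_k}(n_k,\cdot)$ converge uniformly to one convex function $u$. Since $0\le u\le\bar u$, it vanishes on $[1,p]$. We will show that $u$ is affine on $[p,H]$. Then $u=q(v-p)^+$ with $q\in[0,1]$, contradicting the choice of $n_k$.

Fix $v\in(p,H)$ at which $u$ is differentiable. By Lemma 2 we can choose $i=i_k\in[m_k,n_k)$ with
$$M_1:=M_1(i,n_k,v)\le p+o(1),\qquad M_0:=M_0(i,n_k,v)=o(1).$$
By monotonicity, $u_{\mathcal E_k}(i,\cdot)\to u$. We work in $\mathcal E_k[n_k,v]$, with the transcript of $i$ on the edge $(i,i+1)$. Write $z=z_{i+1}$ and $r=r_{i+1}$.

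**Step 2: bounded outer tilts do not change the chance of a sale.** A buyer with valuation $s$ at the end of $\mathcal E_k[i,s]$ can simulate the relay program and its successor contract under any outer tilt $f$. Since $J_s\le sz_i-b_i$, IC gives
$$\mathbb E[fJ_s]\le u_{\mathcal E_k}(i,s)=u(s)+o(1).\tag{3}$$
Let $f=f_k\le2$ be any outer tilts. By (2), $\mathbb E[J_v]\to u(v)$. Applying (3) to $2-f$ with $s=v$ gives $\mathbb E[fJ_v]\ge u(v)-o(1)$. Subtracting this from (3),
$$(s-v)\,\mathbb E[fz]\le u(s)-u(v)+o(1)\qquad\text{for all }s\in[1,H].$$
Every limit point of $\mathbb E[fz]$ is thus a subgradient of $u$ at $v$. Hence $\mathbb E[fz]\to u'(v)$. Taking $f=1$ gives $\mathbb E[z]\to u'(v)$.

**Step 3: the average price is at most $p$.** Apply Lemma 3 to $A_1=\{z=1\}$ and $A_0=\{z=0\}$, ignoring an event of probability zero. Call the distances $\delta_1$ and $\delta_0$. Step 2 gives $\Pr(A_j)\delta_j^2\to0$, and therefore $\Pr(A_j)\delta_j\to0$.

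With the item, $i$ can play the inner tilt for $A_1$. As $|r|\le B$, this shows $\mathbb E[r\mid A_1]\le M_1+2B\delta_1$.

Without the item, she can play the inner tilt for $A_0$ and stop if it calls for a handover. That happens with probability at most $\delta_0$, so $\mathbb E[r\mid A_0]\le M_0+4B\delta_0$. Together these give
$$\mathbb E[r]\le p\,u'(v)+o(1).$$

**Step 4: linearity.** By (2), $\mathbb E[vz-r]\to u(v)$. Hence $u(v)\ge(v-p)u'(v)$. On the other hand, $u(v)=\int_p^vu'(s)\,ds\le(v-p)u'(v)$, with equality only if $u$ is affine on $[p,v]$. Points of differentiability approach $H$, so $u$ is affine on $[p,H]$. ∎

**Corollary 1.** *No ex-post IC local mechanism has the expected allocations and payments of the SRA, of IDM, or of PDM (rescaled to valuations at most $H$), even on trees.*

*Proof.* Attach the chain at $S$, and give $S$ one other neighbor, with valuation $w\in(1,H)$. Under the SRA and IDM, the last buyer's utility is $(v-w)^+$ at every depth. No single $p$ fits all $w$. Under PDM on a path whose first buyer has valuation $w$, her utility is a fixed positive multiple of $((v-w)^+)^2$ [3, Section 3.1]. This is not of the required form. ∎

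### 5.3 Optimality of One Fixed Price

**Theorem 5.** *Every ex-post IC local mechanism has welfare ratio at least $\sqrt H$, already on paths, and revenue ratio at least $\sqrt H$. FPR attains both bounds.*

*Proof.* Theorem 1 gives the upper bounds.

**Welfare.** Take a chain whose agent $a_0$ is a buyer, and let $p$ be its price. Let $\mathcal E_w$ consist of the edge $(S,a_0)$, where $a_0$ has valuation $w$.

For $1\le v<p$, the welfare on $\mathcal E_1[n,v]$ is at most $1+o(1)$ as $n\to\infty$. So the ratio is at least $p$.

Now let $p<w<H$. By (1), $u_{\mathcal E_w}(n,w)\le\mathbb E[wz_1-r_1]\le0$. By Theorem 4, the monotone limit of $u_{\mathcal E_w}(n,\cdot)$ has the form $q(v-p)^+$, so $q=0$. The subgradient inequality then gives $x_{\mathcal E_w}(n,v)\to0$ for all $v<H$. The welfare is thus at most $w+o(1)$. Letting $w\downarrow p$ and $v\uparrow H$, the ratio is at least $H/p$.

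The first bound is trivial if $p=1$, and the second if $p=H$. So the ratio is always at least $\max\{p,H/p\}\ge\sqrt H$.

**Revenue.** Fix a small $\varepsilon>0$. Among infinitely many chains that share only $a_0=S$, two have prices $p\le p'\le p+\varepsilon$. Attach both to $S$, with lengths $n$ and $n'$, and give both last buyers valuation $v$. The SRA earns $v$. Our seller's revenue is at most the welfare minus the utilities of these two buyers.

**Case 1: $p\ge\sqrt H$.** Take $v$ just below $\sqrt H$ and let $n,n'\to\infty$. Both winning probabilities vanish, so the revenue is at most $1+o(1)$.

**Case 2: $p<\sqrt H$.** Take $v\in(p',H)$ close to $H$, and apply Theorem 4 with error $\eta$. For each $n'$ at most $N$ values of $n$ are exceptional, and vice versa. So some pair in $\{1,\dots,2N+1\}^2$ is exceptional for neither chain.

For this pair, the first buyer's winning probability satisfies $x\le q+2\eta/(H-v)$ by the subgradient inequality. Her utility is therefore at least $x(v-p)-O(\eta)$. The same holds for the second buyer, with $x'$ and $p'$. The revenue is at most
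$$(1-x-x')+p'(x+x')+O(\eta)\le\sqrt H+\varepsilon+O(\eta).$$
Let $\eta\to0$ and then $v\uparrow H$.

In both cases the ratio is at least $H/(\sqrt H+\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

### 5.4 Networks of Bounded Depth

Consider an ex-post IC resale mechanism with welfare ratio $\rho<\infty$ on the public path $S,1,\dots,d$. On the profile $(1,\dots,1,v)$, let $U_i$ be the expected utility of relay $i$ and $y_i$ her winning probability. Put $R_i=\mathbb E[r_i]$ and $M^{(i)}=M_1(i,d,v)$.

Let $\Phi_i(t)$ be the supremum probability with which $i$ can buy at a price at most $t$, when all earlier buyers have valuation $1$. She can decline higher offers and wake her successor only after buying. Therefore
$$U_i\ge\Phi_i(t)\,(M^{(i)}-t)^+.\tag{4}$$

**Lemma 4.** *If $2\rho\le v\le H$, every relay satisfies $\Phi_i(2\rho)\ge\frac1{2\rho}$ and $U_i\ge\frac v{8\rho^3}-1$.*

*Proof.* Give $i$ valuation $2\rho$ and everyone else valuation $1$. The welfare is at least $2$, so she wins with probability at least $1/(2\rho)$, paying at most $2\rho$. She can reproduce this by simulating her successors.

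Next give $i$ valuation $w=v/(2\rho)$, buyer $d$ valuation $v$, and everyone else valuation $1$. The welfare is at least $2w$, so $d$ wins with probability at least $1/(2\rho)$. By (1), $i$ receives at least $v/(4\rho^2)$ in expectation. A holder can reproduce this by simulating her predecessors, so $M^{(i)}\ge v/(4\rho^2)$. Now apply (4) with $t=2\rho$. ∎

**Lemma 5.** *If $\Phi_i(v)>0$, then $M^{(i)}\ge R_{i+1}/\Phi_i(v)$.*

*Proof.* Use the transcript of $i$ on the edge to her predecessor. Let $G$ be the event that she buys at a price at most $v$. No buyer loses in an intended execution, so all prices are at most $v$. Hence $r_{i+1}\ge0$ vanishes outside $G$, and we may assume $\Pr(G)>0$.

Define $V$ backwards on the prefixes of positive probability. At complete transcripts, $V=\mathbf 1_G$. Take the supremum over $i$'s moves and the conditional average over the contract's moves. Then $0<V(h_0)\le\Phi_i(v)$.

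Let $f$ be the product of $V(h_t)/V(h_{t-1})$ over the contract's moves, with $0/0=1$. This is an outer tilt. Since $V$ never increases at $i$'s moves, $f\ge\mathbf 1_G/V(h_0)$. A holder who simulates her predecessors under $f$ receives $\mathbb E[fr_{i+1}]\ge R_{i+1}/\Phi_i(v)$. ∎

Let $\rho^*(d,H)$ be the best welfare ratio of ex-post IC resale mechanisms, in the worst case over public networks of depth at most $d$. Put $L=\ln H$, $\psi(\kappa)=-\ln(1-e^{-\kappa})$ and
$$F=\min\Big\{L,\ \inf_{\kappa>0}\big(\sqrt{L\kappa}+d\,\psi(\kappa)\big)\Big\}.$$

**Theorem 6.** *For all $d\ge3$ and $H>1$,*
$$\tfrac1{15}F-2\le\ln\rho^*(d,H)\le2F.$$
*Moreover, with absolute implied constants,*
$$F=\begin{cases}\Theta\big(d\ln(2L/d^2)\big)&\text{if }d\le\sqrt L,\\[2pt] \Theta\big(\min\{L,\sqrt{L\ln(2d^2/L)}\}\big)&\text{if }d\ge\sqrt L.\end{cases}$$

*Proof.* **Upper bound.** Use RR with $K=e^\kappa$ and $m=\lceil\sqrt{L/\kappa}\rceil$. By Theorem 2, the logarithm of its ratio is at most $2\sqrt{L\kappa}+d\psi(\kappa)$. FPR gives $L/2$.

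**Lower bound.** Consider a mechanism with ratio $\rho$ on the path. Put $D=24\rho^3$ and $\Lambda=\ln D$. It suffices to show $F\le5\Lambda$, so we may assume $\Lambda\le L/4$. Define scales $t_j=2\rho D^j$ for $0\le j\le m$, where
$$m=\Big\lfloor\frac{L-\ln(2\rho)}\Lambda\Big\rfloor\ge\frac L{2\Lambda}.$$
Let $\kappa_{ij}=\ln\big(\Phi_i(t_j)/\Phi_i(t_{j-1})\big)\ge0$. By Lemma 4, each relay satisfies
$$\sum_{j=1}^m\kappa_{ij}\le\ln(2\rho)\le\Lambda.\tag{5}$$

Fix $j\ge1$, and put $v=t_j$, $t=t_{j-1}$ and $\beta_i=e^{-\kappa_{ij}}$. Since $\Phi_i(t)\le\beta_i$, inequality (4) and Lemma 5 give $U_i\ge\beta_i(R_{i+1}-t)$. Also $U_i\le y_i+R_{i+1}-R_i$. Hence
$$R_i-t\le(1-\beta_i)(R_{i+1}-t)+y_i.$$
Iterate from $i=d-1$ down to $i=2$. Using $R_d\le v$ and $\sum_iy_i\le1$, we get
$$U_1\le y_1+R_2\le t+1+v\prod_{i=2}^{d-1}(1-\beta_i).$$
Lemma 4 gives $U_1\ge3t-1$. Since $t\ge2$, the product is at least $t/v=1/D$. In other words,
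$$\sum_{i=2}^{d-1}\psi(\kappa_{ij})\le\Lambda.\tag{6}$$

The function $\psi$ is convex and decreasing. Averaging (6) over $j$ and using (5) gives $(d-2)\psi(\Lambda/m)\le\Lambda$. Take $\kappa=2\Lambda^2/L\ge\Lambda/m$. As $d\le3(d-2)$, we obtain $F\le\sqrt2\,\Lambda+3\Lambda\le5\Lambda$.

**The order of $F$.** With $s=d/\sqrt L$, the infimum equals $\sqrt L\inf_\kappa(\sqrt\kappa+s\psi(\kappa))$. We have
$$\max\{\ln(1/\kappa),e^{-\kappa}\}\le\psi(\kappa)\le\min\{\ln(1+1/\kappa),1/(e^\kappa-1)\}.$$
For $s\le1$, the choice $\kappa=s^2$ gives $O(s\ln(2/s^2))$. Conversely, the term $\sqrt\kappa$ has at least this order when $\kappa\ge s/2$, and the term $s\psi(\kappa)$ does otherwise.

For $s\ge1$, the choice $\kappa=\ln(2s^2)$ gives $O(\sqrt{\ln(2s^2)})$. Conversely, $\sqrt\kappa$ has at least this order when $\kappa\ge\frac14\ln(2s^2)$, and $s\psi(\kappa)$ does otherwise. ∎

The lower bound also applies to unknown networks. At depth $O(\log H)$, a public network allows a ratio of $H^{o(1)}$. This fails for *anonymous* mechanisms on unknown networks, whose programs and contracts ignore names.

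**Proposition 1.** *Let $d\ge2$. An anonymous resale mechanism that is ex-post IC on all paths with at most $d$ buyers has welfare ratio at least $\frac14\min\{H,2^d\}^{1/3}$ on these paths.*

*Proof.* We may assume $2\rho\le H$. Let $U(i,\ell)$ be the utility of relay $i$ on the path with $i+\ell$ buyers and valuations $(1,\dots,1,H)$. A relay can act as two consecutive relays, so for $i+\ell<d$,
$$U(i,\ell)\ge U(i,\ell+1)+U(i+1,\ell).$$
Expand $U(1,1)\le H$ into $2^{d-2}$ terms with $i+\ell=d$. Lemma 4 gives $H\ge2^{d-2}\big(H/(8\rho^3)-1\big)$. Hence $\rho^3\ge\min\{H,2^d\}/40$. ∎

## 6 Conclusion

In an ex-post IC local mechanism, a long chain of minimum-value relays carries only one price. On unknown networks this makes a single fixed price optimal for worst-case welfare, and shows that the SRA's ledger cannot simply be removed. A common clock, with a bound on the number of agents, is already enough to escape the law.

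Three questions remain open. The first is whether the law survives when the item can be lent or its possession proved. The second is the exact dependence on depth for unknown networks. The third is what can be achieved when the seller also deviates.
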